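\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem,hyperref}

\DeclareMathOperator\card{card}
\DeclareMathOperator\per{per}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[Weighted exchangeability and pairwise overlap]{Weighted exchangeable sequences with pairwise overlapping weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the total variation distance between the first $k$ terms of a weighted exchangeable sequence and a mixture of weighted i.i.d.\ sequences. In Tang's bound, the sample size is measured by the sum of the infima of the remaining normalized weights. We replace this sum by a pairwise overlap, which is never smaller and can grow linearly while the sum stays bounded. The resulting bound is of optimal order in all its parameters. We also obtain a bound linear in $k$ on finite alphabets, and a bound for which no weight needs to be bounded away from zero. The proofs use coalescing paths of swaps and a spectral estimate.
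\end{abstract}

\maketitle

\section{Introduction}

De Finetti's theorem \cite{deF29,HS55} represents an infinite exchangeable sequence as a mixture of i.i.d.\ sequences. Under distribution shift, exchangeability may hold only after each observation is reweighted. This led to the notion of \emph{weighted exchangeability} \cite{BC24,TB19}, in which the law of $(X_1,\ldots,X_n)$ is an exchangeable measure multiplied by $\prod_i\lambda_i(x_i)$. We study the total variation distance $\Delta_k$ from the law of $(X_1,\ldots,X_k)$ to the mixtures of weighted i.i.d.\ laws. With $r_i:=\inf\lambda_i/\sup\lambda_i$ and $r:=\min_{i\le k}r_i$, the earlier results are as follows.

\begin{itemize}[itemsep=3pt]
\item For exchangeable sequences, Diaconis and Freedman \cite{DF80} proved $\Delta_k\le k(k-1)/(2n)$, and $\Delta_k\le ck/n$ on an alphabet of $c$ letters. Stam's inequality \cite{Stam78} gives the order $\sqrt c\,k/n$. Recent refinements, also for exchangeable laws, are in \cite{GJK24,HNW26}.

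\item Barber, Cand\`es, Ramdas and Tibshirani \cite{BC24} proved that an infinite weighted exchangeable sequence is a mixture of weighted i.i.d.\ sequences if $\sum_i r_i=\infty$, possibly after dividing all weights by a common function. They also found an exact criterion on finite alphabets, extending the binary case of Lauritzen \cite{Lau88}. These results give no rates.

\item Tang \cite[Theorem 4.1]{Tang} proved the finite bound
\begin{equation}\label{eq:tang}
\Delta_k\le\frac{k(k-1)}{2r}\,\frac{1-e^{-S}}{S},\qquad S:=\sum_{l=k+1}^n r_l .
\end{equation}
To our knowledge this is the best previous bound for general weights. His finite-alphabet bound \cite[Theorem 3.2]{Tang} contains the factor $\prod_{i\le k}r_i^{-1}$ and an additive term that does not decrease with $n$.
\end{itemize}

The proof of \eqref{eq:tang} thins each of $X_{k+1},\ldots,X_n$ to a coordinate of constant weight. A weight that is small at even one point then contributes almost nothing. We show that this loss is avoidable: $S$ can be replaced by the \emph{pairwise overlap}
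\begin{equation}\label{eq:kappa}
\kappa:=\inf_{x,y\in\X}\ \sum_{l=k+1}^n\frac{\lambda_l(x)\wedge\lambda_l(y)}{\sup\lambda_l}\ \ge\ S .
\end{equation}
The infimum is now outside the sum, so different pairs of points may be served by different coordinates. The relation between $S$ and $\kappa$ is that between the Doeblin and Dobrushin coefficients of a Markov kernel. Our main results are
\begin{equation}\label{eq:results}
\Delta_k\le\frac{5k(k-1)}{r\kappa},\qquad\text{and}\qquad
\Delta_k\le\frac{180\sqrt c\,k}{r\kappa}\quad\text{if }\card(\X)=c .
\end{equation}
The first bound has the optimal worst-case order for given $k$, $r$ and $\kappa$. It gives an error $O(1/n)$ in examples where \eqref{eq:tang} does not tend to zero. The second is an improvement even if all $r_i$ are bounded below, since it extends the range $k=o(\sqrt n)$ of \eqref{eq:tang} to $k=o(n)$. We also replace $1/r$ by a moment, which removes every lower bound on the weights. We have not optimized the constants, and the constant in \eqref{eq:tang} is better when $\kappa=S$.

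Section \ref{sc2} contains the definitions and a resampling inequality. Section \ref{sc3} proves the first bound in \eqref{eq:results} by coupling, shows that it is sharp, and gives a consequence for infinite sequences. Section \ref{sc4} proves the other two bounds by a spectral argument.

\section{Background on weighted exchangeability}\label{sc2}

Let $\X$ be a Polish space and let the weights $\lambda_i:\X\to(0,\infty)$ be measurable. We write $[n]:=\{1,\ldots,n\}$, $\mu(f):=\int f\,d\mu$ and $|P-Q|_{TV}:=\sup_A|P(A)-Q(A)|$. For finite $\X$, let $d_H(p,q)^2:=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.

\begin{definition}[\cite{BC24,Tang}]\label{def}
A probability measure $P_n$ on $\X^n$ is $\lambda$-exchangeable if
\[
P_n(dx)=\prod_{i=1}^n\lambda_i(x_i)\,\overline P_n(dx)
\]
for a finite exchangeable measure $\overline P_n$. A law on $\X^\infty$ is $\lambda$-exchangeable if its marginal on the first $n$ coordinates is so for every $n$. The weighted i.i.d.\ laws are the products $\bigotimes_iT_i\mu$, where $T_i\mu(dx):=\lambda_i(x)\mu(dx)/\mu(\lambda_i)$.
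\end{definition}

Fix $2\le k<n$, let $P_k$ be the law of the first $k$ coordinates, and put $R:=\{k+1,\ldots,n\}$. Define
\[
\Delta_k:=\inf_{Q_n}|P_k-Q_{n,k}|_{TV},
\]
where $Q_n$ ranges over mixtures of weighted i.i.d.\ laws on $\X^n$ and $Q_{n,k}$ is its $k$-marginal. We scale every bounded weight to have supremum $1$. An unbounded weight has $r_l=0$ and contributes $0$ to \eqref{eq:kappa}.

For bounded $\lambda_j$ and probability measures $\mu,\mu'$,
\begin{equation}\label{eq:tilt}
|T_j\mu-T_j\mu'|_{TV}\le\frac{|\mu-\mu'|_{TV}}{\mu(\lambda_j)\vee\mu'(\lambda_j)},
\qquad
d_H(T_j\mu,T_j\mu')^2\le\frac{d_H(\mu,\mu')^2}{r_j}.
\end{equation}
Indeed, if $\mu(\lambda_j)\ge\mu'(\lambda_j)$, then $(T_j\mu-T_j\mu')_+\le(\mu-\mu')_+/\mu(\lambda_j)$. For the second bound, apply $\big|u/|u|-v/|v|\big|^2\le|u-v|^2/(|u||v|)$ to the Euclidean vectors $u=\sqrt{\lambda_j\mu}$ and $v=\sqrt{\lambda_j\mu'}$.

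The next proposition reduces the problem to comparing two coordinates at a time.

\begin{proposition}\label{prop:sweep}
Let $X\sim P_n$ be defined on a standard Borel probability space $(\Omega,\PP)$. For each $i\in[k]$, let $G_i$ be a random element of a standard Borel space and $\mu_i$ a finitely supported random probability measure on $\X$. Suppose that $\mu_i$ and $(X_a)_{a\in[k]\setminus\{i\}}$ are functions of $G_i$, and that $X_i$ has conditional law $T_i\mu_i$ given $G_i$.
\begin{enumerate}[itemsep=3pt]
\item We have $\Delta_k\le\sum_{1\le i<j\le k}\E|T_j\mu_i-T_j\mu_{i+1}|_{TV}$.
\item If $\X$ is finite, then $\Delta_k^2\le10k(k-1)\varepsilon$, where $\varepsilon:=\max_{i<j\le k}\E\,d_H(T_j\mu_i,T_j\mu_j)^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $Q_n:=\E\bigotimes_{j\le n}T_j\mu_1$. Draw $\omega_1\sim\PP$. For $j=2,\ldots,k$, draw $\omega_j$ from $\PP$ conditioned on $G_j=G_j(\omega_{j-1})$. Each $\omega_j$ has law $\PP$, and $\mu_j(\omega_j)=\mu_j(\omega_{j-1})$. Since $Y_j:=X_j(\omega_j)$ equals $X_j(\omega_k)$, the vector $Y=(Y_1,\ldots,Y_k)$ has law $P_k$.

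Let $\mathcal F_0:=\sigma(G_1(\omega_1))$ and $\mathcal F_j:=\sigma(\omega_1,\ldots,\omega_j)$. Given $\mathcal F_{j-1}$, the law of $Y_j$ is $p_j:=T_j\mu_j(\omega_j)$. The measures $q_j:=T_j\mu_1(\omega_1)$ are $\mathcal F_0$-measurable, and $p_1=q_1$.

(1) Replace $Y_k,Y_{k-1},\ldots,Y_1$ in turn by conditionally independent draws from $q_k,q_{k-1},\ldots,q_1$. Replacing $Y_j$ changes the joint law by at most $\E|p_j-q_j|_{TV}$. The claim follows from
\[
q_j-p_j=\sum_{i<j}(T_j\mu_i-T_j\mu_{i+1})(\omega_i).
\]

(2) Put $\xi_j:=\sqrt{q_j(Y_j)/p_j(Y_j)}$ and $L_j:=\xi_1\cdots\xi_j$. Then
\[
\E[\xi_j^2\mid\mathcal F_{j-1}]\le1,\qquad \E[\xi_j\mid\mathcal F_{j-1}]=1-\tfrac12d_H(p_j,q_j)^2 .
\]
Since $(1-L_j)_+^2\le(1-(L_{j-1}\wedge1)\xi_j)^2$, expanding the square gives
\[
\E(1-L_j)_+^2\le\E(1-L_{j-1})_+^2+\E\,d_H(p_j,q_j)^2 .
\]
Successive conditioning gives $\E[L_k^21_A(Y)]\le Q_{n,k}(A)$ for all $A$. Hence
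\begin{equation}\label{eq:chain}
\Delta_k\le\E(1-L_k^2)_+\le2\E(1-L_k)_+\le2\Big(\sum_{j=2}^k\E\,d_H(p_j,q_j)^2\Big)^{1/2}.
\end{equation}

Fix $j\ge2$, and regard $F:=\sqrt{T_j\mu_j}$ as an element of $L^2(\PP;\mathbb R^{\X})$. Let $E_i:=\E[\,\cdot\mid G_i]$. For $i<j$ we have $\|F-E_iF\|^2\le\varepsilon$, because $\sqrt{T_j\mu_i}$ is a function of $G_i$. Set $F_1:=F$, $F_i:=E_iF_{i-1}$ for $2\le i<j$, and $d:=\langle F,F-F_{j-1}\rangle$. As the $E_i$ are orthogonal projections,
\[
d=\sum_{i=2}^{j-1}\langle F-E_iF,F_{i-1}-F_i\rangle,\qquad
\sum_{i=2}^{j-1}\|F_{i-1}-F_i\|^2=\|F\|^2-\|F_{j-1}\|^2\le2d .
\]
By Cauchy--Schwarz, $d\le2(j-2)\varepsilon$. Also $\E|F(\omega_{j-1})-F(\omega_1)|^2=2d$, $\sqrt{p_j}=F(\omega_{j-1})$, and $\E|F(\omega_1)-\sqrt{q_j}|^2\le\varepsilon$. Thus
\[
\E\,d_H(p_j,q_j)^2\le(2\sqrt{j-2}+1)^2\varepsilon\le5(j-1)\varepsilon .
\]
Inserting this into \eqref{eq:chain} finishes the proof.
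\end{proof}

Part (2) uses two known devices. Inequality \eqref{eq:chain} is a form of the Hellinger chain rule \cite{Jay09}, and the estimate on $d$ is of the kind found in the quantum union bound \cite{Gao15}.

\section{A coupling approach}\label{sc3}

For $i<j\le k$ and $x\in\X^n$, define
\[
K_{ij}(x):=\sum_{l\in R}\min\Big\{1,\frac{\lambda_l(x_i)\wedge\lambda_l(x_j)}{\lambda_l(x_l)}\Big\}\ \ge\ \kappa .
\]

\begin{theorem}\label{thm:main}
Let $X=(X_1,\ldots,X_n)$ be $\lambda$-exchangeable, with $r=\min_{i\le k}r_i>0$ and with $\lambda_{k+1},\ldots,\lambda_n$ arbitrary. Then
\begin{equation}\label{eq:main}
\Delta_k\le\frac{5k(k-1)}{r\kappa}.
\end{equation}
Moreover, even if $\kappa=0$,
\begin{equation}\label{eq:main2}
\Delta_k\le\frac{k(k-1)}{2r^3}\max_{i<j\le k}\E\min\Big\{1,\frac4{K_{ij}(X)}\Big\}.
\end{equation}
\end{theorem}

We place each $X_i$ at a uniform time on a path of swaps, as in the serial method of Besag and Clifford \cite{BC89}. Swap chains on weighted permutations are also used for sampling in \cite{BWBS20}. Here each $l\in R$ is offered a swap only once, so that two paths which meet stay together.

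\begin{proof}
\emph{Step 1: the paths.} Given $X$, let $U_l$, $l\in R$, be independent and uniform on $(0,\lambda_l(X_l))$. The pair $Z_0:=(X,U)$ has law $\prod_{a\le k}\lambda_a(x_a)\,\mathsf m(dx,du)$, where
\[
\mathsf m(dx,du):=\prod_{l\in R}1\{0<u_l<\lambda_l(x_l)\}\,\overline P_n(dx)\,du .
\]
We work on the set where all these indicators equal $1$. Say that $l$ \emph{accepts} a point $y$ if $\lambda_l(y)>u_l$. In particular, $l$ accepts $x_l$. Let $\theta$ and the clocks $\tau=(\tau_l)_{l\in R}$ be i.i.d.\ uniform on $(0,1)$ and independent of $Z_0$.

Fix $i\le k$. Let $\sigma_l$ exchange $x_i$ and $x_l$ if $l$ accepts $x_i$, and do nothing otherwise. The set where $l$ accepts both $x_i$ and $x_l$ is invariant under this exchange, so $\sigma_l$ is an involution preserving $\mathsf m$. Let $\Phi_s$ apply the maps $\sigma_l$ with $\tau_l\le s$, in increasing order of the clocks. Define
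\[
W:=\Phi_\theta^{-1}(Z_0),\qquad G_i:=(W,\tau),\qquad \mu_i:=\int_0^1\delta_{\Gamma_i(s)}\,ds,
\]
where $\Gamma_i(s)$ is the coordinate $x_i$ of $\Phi_s(W)$. The path $\Gamma_i$ and the variables $X_a$, $a\in[k]\setminus\{i\}$, are functions of $G_i$, and $X_i=\Gamma_i(\theta)$. Since $\Phi_\theta$ preserves $\mathsf m$, the law of $(W,\tau,\theta)$ has density
\[
\lambda_i(\Gamma_i(\theta))\prod_{a\in[k]\setminus\{i\}}\lambda_a(X_a)
\]
with respect to $\mathsf m\otimes d\tau\otimes d\theta$. So given $G_i$, the density of $\theta$ is proportional to $\lambda_i(\Gamma_i(\cdot))$, and $X_i$ has law $T_i\mu_i$.

We use the same $(U,\tau,\theta)$ for every $i$. Proposition \ref{prop:sweep}(1) and \eqref{eq:tilt} then give
\begin{equation}\label{eq:reduce}
\Delta_k\le\frac{k(k-1)}{2r}\max_{i<j\le k}\E|\mu_i-\mu_j|_{TV}.
\end{equation}

\emph{Step 2: coalescence.} Because the $\sigma_l$ are involutions, $\Gamma_i$ can be described as follows. It equals $X_i$ at time $\theta$. Moving away from $\theta$ in either direction, it jumps to $X_l$ on crossing $\tau_l$ if and only if $l$ accepts its current value. This rule is the same for every $i$.

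Fix $i<j\le k$. If $l$ accepts exactly one of $x_i,x_j$, let $\rho_l$ exchange that coordinate with $x_l$. Otherwise let $\rho_l$ do nothing. Again $\rho_l$ is an involution preserving $\mathsf m$. It therefore preserves the probability measure
\[
\pi\ \propto\prod_{a\in[k]\setminus\{i,j\}}\lambda_a(x_a)\,\mathsf m .
\]
Let $Z_t$ be obtained from $Z_0$ by applying the $\rho_l$ with $\tau_l\le t$ in order, and denote its coordinates $x_i,x_j$ by $Z_t^i,Z_t^j$. Let $\mathcal K(z)$ be the set of $l\in R$ that accept both $x_i$ and $x_j$ in the state $z$. Call $l$ a \emph{meeting index} if $l\in\mathcal K(Z_{\tau_l-})$. Let $A_t$ be the event that no meeting index has $\tau_l\le t$.

For either sign, the variables $\pm(\tau_l-\theta)\bmod1$ are i.i.d.\ uniform and independent of $(Z_0,\theta)$. With these as clocks, $(\Gamma_i,\Gamma_j)(\theta\pm t)$ equals $(Z^i_t,Z^j_t)$ until the first meeting index. At that index both paths jump to the same point, and they agree afterwards. Since $\PP(\theta\pm t\in(0,1))=1-t$, every bounded measurable $\phi$ with $\phi(z,y,y)=0$ satisfies
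\begin{equation}\label{eq:link}
\E\int_0^1\phi(Z_0,\Gamma_i(s),\Gamma_j(s))\,ds
=2\int_0^1(1-t)\,\E\big[\phi(Z_0,Z_t^i,Z_t^j)1_{A_t}\big]\,dt .
\end{equation}
This holds for any law of $Z_0$. Write $\E_\pi$ for expectation when $Z_0\sim\pi$. For a bounded probability density $F$ with respect to $\pi$, set
\[
\psi_F(t):=\E_\pi[F(Z_0)1_{A_t}],\qquad J(F):=2\int_0^1(1-t)\psi_F(t)\,dt .
\]
The distance $|\mu_i-\mu_j|_{TV}$ is at most the length of $\{s:\Gamma_i(s)\ne\Gamma_j(s)\}$. So \eqref{eq:link} yields
\begin{equation}\label{eq:J}
\E_\pi\big[F(Z_0)\,|\mu_i-\mu_j|_{TV}\big]\le J(F).
\end{equation}

\emph{Step 3: the meeting time.} The indices that accept the current pair may already have been used. The next lemma controls this effect through the invariance of $\pi$.

\begin{lemma}\label{lem:meet}
We have $J(1)\le\E_\pi\min\{1,4/K_{ij}(X)\}$. If the density $F$ satisfies $F\le(\kappa/10)^2$, then $J(F)\le10/\kappa$.
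\end{lemma}

\begin{proof}
Since $\psi_F$ is nonincreasing, $\int_{1/2}^1(1-t)\psi_F(t)\,dt\le\int_0^{1/2}t\,\psi_F(t)\,dt$. Hence
\begin{equation}\label{eq:half}
J(F)\le2\int_0^{1/2}\psi_F(t)\,dt .
\end{equation}

Fix $t\in(0,1/2]$ and condition on $Z_0$. The \emph{schedule} is the set $L=\{l:\tau_l\le t\}$ together with the clocks of its elements. Its density with respect to counting measure times Lebesgue measure is $(1-t)^{\card(R\setminus L)}$. Delete the meeting indices from the schedule, and call the result the reduced schedule, with index set $L^\circ$. Meeting indices do not move the state, so the reduced schedule determines $(Z_s)_{s\le t}$. It also determines the sets
\[
I_l:=\{s\le t:l\in\mathcal K(Z_s)\},
\]
whose lengths we denote by $|I_l|$.

Up to null sets, the schedules with a given reduction are exactly those obtained by inserting any collection of indices $l\notin L^\circ$, each at a time in $I_l$. So given the reduction, these indices are inserted independently, with odds $|I_l|:(1-t)$. The event $A_t$ says that none is inserted. Therefore
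\[
\PP(A_t\mid Z_0)=\E\Big[\prod_{l\in R\setminus L^\circ}\frac{1-t}{1-t+|I_l|}\ \Big|\ Z_0\Big].
\]
By concavity of the logarithm, $\frac{1-t}{1-t+a}\le(1-t)^{a/t}$ for $0\le a\le t$. Keep only the factors with $\tau_l>t$, and let $N_s:=\card\{l\in\mathcal K(Z_s):\tau_l>t\}$. Then $\sum_{l:\tau_l>t}|I_l|=\int_0^tN_s\,ds$, so Jensen's inequality gives
\begin{equation}\label{eq:FK}
\psi_F(t)\le\frac1t\int_0^t\E_\pi\big[F(Z_0)(1-t)^{N_s}\big]\,ds .
\end{equation}

If $Z_0\sim\pi$, then $Z_s\sim\pi$ for every fixed $\tau$. Thus $Z_s$ is independent of $\tau$. Under $\pi$, given $x$, the $u_l$ are independent and uniform on $(0,\lambda_l(x_l))$. So given the $x$-part of $Z_s$, the count $N_s$ is a sum of independent Bernoulli variables with total mean $(1-t)K_{ij}(x)$. Consequently
\begin{equation}\label{eq:pgf}
\E_\pi v^{N_s}\le\E_\pi\exp\big(-(1-v)K_{ij}(X)/2\big),\qquad 0\le v\le1 .
\end{equation}
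Taking $v=1-t$ gives $\psi_1(t)\le\E_\pi e^{-tK_{ij}(X)/2}$, and the first claim follows from \eqref{eq:half}.

For the second claim, note that $F\le(\kappa/10)^2\le e^{\kappa/10}$ and $(1-t)^{1/t}\le e^{-1}$. Jensen's inequality under $F\pi$, followed by \eqref{eq:pgf} with $v=e^{-1}$, gives
\[
\E_\pi\big[F(Z_0)(1-t)^{N_s}\big]\le\big(\E_\pi[F(Z_0)e^{-N_s}]\big)^t
\le\exp\Big(\frac{t\kappa}{10}-\frac{(1-e^{-1})t\kappa}2\Big)\le e^{-t\kappa/5}.
\]
Now \eqref{eq:FK} and \eqref{eq:half} yield $J(F)\le10/\kappa$.
\end{proof}

\emph{Step 4: conclusion.} The actual law of $Z_0$ is $F\pi$ with $F\propto\lambda_i(x_i)\lambda_j(x_j)$, so $\sup F\le r^{-2}\inf F\le r^{-2}$. If $r\kappa<10$, then \eqref{eq:main} is trivial. Otherwise $F\le(\kappa/10)^2$, and \eqref{eq:main} follows from \eqref{eq:reduce}, \eqref{eq:J} and Lemma \ref{lem:meet}. In all cases,
\[
J(F)\le(\sup F)\,J(1)\le r^{-2}\,\E\min\{1,4/K_{ij}(X)\},
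\]
which gives \eqref{eq:main2}.
\end{proof}

To see the gain over \eqref{eq:tang}, take the weights of \cite[Proposition 3]{BC24}. The space is split into three nonempty sets $\X_0,\X_1,\X_2$, and $\lambda_l$ equals $e^{-l}$ on $\X_{l\bmod3}$ and $1$ elsewhere. Then $\sum_lr_l<\infty$, even after dividing all weights by a common function, so \eqref{eq:tang} does not tend to zero. But any two points miss one of the three sets, so $\kappa\ge\lfloor(n-k)/3\rfloor$. Theorem \ref{thm:main} gives $\Delta_k=O(1/n)$ for each $k$.

The dependence of \eqref{eq:main} on its three parameters cannot be improved. The example is a weighted form of the birthday example in \cite{DF80}.

\begin{proposition}\label{prop:sharp}
For all integers $k\ge2$, $m\ge1$ and all $r\in(0,1]$, there is a $\lambda$-exchangeable law with $r_1=\cdots=r_k=r$ and $\kappa=m$ for which
\[
\Delta_k\ge\frac1{264}\min\Big\{1,\frac{k^2}{r\kappa}\Big\}.
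\]
\end{proposition}

\begin{proof}
Let $n:=k+m$, $N:=k+\lceil rm\rceil\le n$ and $\X:=[n+1]$. For $i\le k$, let $\lambda_i$ equal $1$ on $[N]$ and $r$ elsewhere. Let $\lambda_l\equiv1$ for $l>k$, and let $\overline P_n$ be a multiple of the uniform law on permutations of $[n]$.

Let $H$ count the $i\le k$ with $x_i\in[N]$. In terms of falling factorials,
\[
P_k(H=h)\ \propto\ \binom kh\,(N)_h\,(n-N)_{k-h}\,r^{k-h}.
\]
The factor multiplying $\binom kh$ is nondecreasing in $h$, because $N-k\ge rm\ge r(n-N)$. So $H$ stochastically dominates a Binomial$(k,1/2)$ variable. With $h:=\max\{2,\lceil k/2\rceil\}$, we get $p:=P_k(H\ge h)\ge1/4$.

Let $A$ be the event that $H\ge h$ and $x_1,\ldots,x_k$ are distinct, so $P_k(A)=p$. By Maclaurin's inequality, $h$ i.i.d.\ points of $[N]$ are distinct with probability at most
\[
(N)_h/N^h\le e^{-h(h-1)/(2N)}\le q:=e^{-k^2/(16N)}.
\]
Every $Q_{n,k}$ is a mixture of i.i.d.\ laws, so $Q_{n,k}(A)\le q\,Q_{n,k}(H\ge h)$. Thus $p-\Delta_k\le q(p+\Delta_k)$, and $\Delta_k\ge(1-q)/8$. Finally, $N\le2\max\{k^2,rm\}$. With $u:=\min\{1,k^2/(rm)\}$, this gives $1-q\ge1-e^{-u/32}\ge u/33$.
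\end{proof}

For infinite sequences, \eqref{eq:main2} shows that the overlap only needs to diverge for each pair separately.

\begin{corollary}\label{cor:inf}
Let $P$ be a $\lambda$-exchangeable law on $\X^\infty$, and suppose that
\begin{equation}\label{eq:pair}
\sum_{l=1}^\infty\frac{\lambda_l(x)\wedge\lambda_l(y)}{\sup\lambda_l}=\infty\qquad\text{for all }x,y\in\X .
\end{equation}
Then $P$ is a mixture of weighted i.i.d.\ laws.
\end{corollary}

\begin{proof}
As in \cite{Tang}, we use that a family of laws of random probability measures is tight when the mean measures are tight.

\emph{Step 1.} Fix $k\ge2$, and let $P^*$ be the probability measure proportional to $P/\prod_{i\le k}\lambda_i(x_i)$. It is weighted exchangeable, with its first $k$ weights equal to $1$. By \eqref{eq:pair}, $K_{ij}\to\infty$ pointwise as $n\to\infty$. By \eqref{eq:main2} and dominated convergence, the $k$-marginal of $P^*$ is a total variation limit of mixtures of i.i.d.\ laws. The mixing laws are tight, so this marginal is itself such a mixture. Multiplying by $\prod_{i\le k}\lambda_i(x_i)$ shows that $P_k$ is a mixture of laws $\bigotimes_{i\le k}T_i\mu$.

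\emph{Step 2.} Refine the Polish topology, keeping the Borel sets, so that all $\lambda_i$ are continuous \cite[Theorem 13.11]{Kec95}. Let $\Pi_k$ be the law of $(T_1\mu,\ldots,T_k\mu,\delta_{x_0},\delta_{x_0},\ldots)$ under the mixture from Step 1, where $x_0$ is a fixed point. For $k\ge i$, the $i$th entry has mean equal to the law of $X_i$. So $(\Pi_k)$ is tight, and any limit point $\Pi$ satisfies $P=\int\bigotimes_i\nu_i\,\Pi(d\nu)$.

Consider the condition that $\frac{\lambda_i}{\lambda_1+\lambda_i}\nu_1$ and $\frac{\lambda_1}{\lambda_1+\lambda_i}\nu_i$ are proportional. It is closed, since both multipliers are bounded, positive and continuous. It holds $\Pi_k$-a.s.\ for $k\ge i$, hence $\Pi$-a.s. Therefore $\nu_i=T_i\mu$ for all $i$, with $\mu:=\nu_1/\lambda_1$. This measure is a.s.\ finite, as its expected mass is $\overline P_1(\X)$.
\end{proof}

This contains \cite[Corollary 4.2]{Tang}, which assumes continuous weights with all $r_l>0$ and $\sum_lr_l=\infty$. The proof uses that the measures $\overline P_k$ are finite. This is part of the definition in \cite{Tang} but not in \cite{BC24}, and it is automatic when all $r_l>0$.

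\section{A spectral approach}\label{sc4}

We now combine Lemma \ref{lem:meet} with Alexandrov's inequality for permanents \cite{vL81}. It states that for vectors $v,a_1,\ldots,a_m\in(0,\infty)^{m+2}$ and $f\in\mathbb R^{m+2}$,
\begin{equation}\label{eq:alex}
\per(f,v,a_1,\ldots,a_m)^2\ge\per(f,f,a_1,\ldots,a_m)\,\per(v,v,a_1,\ldots,a_m).
\end{equation}
The first application is to finite alphabets.

\begin{theorem}\label{thm:finite}
Let $\card(\X)=c<\infty$, and let $(X_1,\ldots,X_n)$ be $\lambda$-exchangeable. Then
\[
\Delta_k\le\frac{180\sqrt c\,k}{r\kappa}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: two coordinates.} This step does not use that $\X$ is finite. Fix $i<j\le k$. Condition on $G_{ij}$, which consists of the empirical measure of $X$ and the variables $X_a$, $a\in[k]\setminus\{i,j\}$. Then $(X_i,X_j,(X_l)_{l\in R})$ is an arrangement of a known multiset $V$. By Definition \ref{def}, each arrangement has probability proportional to $\lambda_i(x_i)\lambda_j(x_j)\prod_{l\in R}\lambda_l(x_l)$; see also \cite[Proposition 2.2]{Tang}.

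Let $\pi$ be the law on arrangements obtained by dropping the factor $\lambda_i(x_i)\lambda_j(x_j)$. It is weighted exchangeable with weights $(1,1,\lambda_{k+1},\ldots,\lambda_n)$. The construction of Section \ref{sc3} applies to it with $k=2$ and the same $\kappa$, and we keep the notation used there. In particular, under $\pi$ the conditional law of $X_i$ given $G_i$ is $\mu_i$, and likewise for $j$. So for every function $f$ on $V$,
\begin{equation}\label{eq:cov}
\E_\pi\mu_j(f)^2-\E_\pi[f(X_i)f(X_j)]=\E_\pi\big[(\mu_j(f)-\mu_i(f))f(X_j)\big].
\end{equation}

Let $g$ be the law of $(X_i,X_j)$ under $\pi$. It is symmetric, and we denote its marginal by $\nu$. On the support of $\nu$, define
\[
B(x,y):=1-\frac{g(x,y)}{\nu(x)\nu(y)},
\]
and view $B$ as an integral operator on $L^2(\nu)$. Note that $B1=0$.

\begin{lemma}\label{lem:spec}
We have $|B(x,y)|\le1$, and all eigenvalues of $B$ lie in $[0,20/\kappa]$.
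\end{lemma}

\begin{proof}
Regard functions as vectors indexed by the elements of $V$, with multiplicity. Then $\E_\pi[f(X_i)v(X_j)]$ is a constant multiple of $\per(f,v,\lambda_{k+1},\ldots,\lambda_n)$. Taking $v=1$ in \eqref{eq:alex} gives
\begin{equation}\label{eq:neg}
\E_\pi[f(X_i)f(X_j)]\le\nu(f)^2 .
\end{equation}
This says that $B$ is positive semidefinite. As $B(x,x)\le1$, it follows that $|B(x,y)|\le1$.

Let $Bf=\beta f$ with $\nu(f^2)=1$. We may assume $\beta\ge10/\kappa$. Then $\nu(f)=0$ and $\E_\pi[f(X_i)f(X_j)]=-\beta$. Also $\beta|f|\le\nu(|f|)\le1$, so $f^2\le(\kappa/10)^2$. By \eqref{eq:cov} and \eqref{eq:link},
\begin{align*}
\beta&\le2\int_0^1(1-t)\,\E_\pi\big[(f(Z_t^j)-f(Z_t^i))f(Z_0^j)\,1_{A_t}\big]\,dt\\
&\le2\int_0^1(1-t)\,\E_\pi\big[\big(f(Z_0^j)^2+\tfrac12f(Z_t^j)^2+\tfrac12f(Z_t^i)^2\big)1_{A_t}\big]\,dt .
\end{align*}
Let $\tilde\tau$ be obtained from $\tau$ by replacing each $\tau_l\le t$ with $t-\tau_l$. The pair $(Z_t,\tilde\tau)$ has the same law as $(Z_0,\tau)$. Since the $\rho_l$ are involutions, it generates the reversed path on $[0,t]$, with the same meeting indices. So we may replace $Z_t$ by $Z_0$ in the last line. Lemma \ref{lem:meet} now gives
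\[
\beta\le\tfrac32J\big(f(x_j)^2\big)+\tfrac12J\big(f(x_i)^2\big)\le20/\kappa.\qedhere
\]
\end{proof}

\emph{Step 2: resampling.} We apply Proposition \ref{prop:sweep}(2) with a new choice of statistics. Let $G_i'$ consist of the empirical measure of $X$ and the variables $X_a$, $a\in[k]\setminus\{i\}$. Let $\nu_i$ be the probability measure for which $T_i\nu_i$ is the law of $X_i$ given $G_i'$.

Fix $i<j$ and condition on $G_{ij}$. Then $\nu_i(x)=g(x,X_j)/\nu(X_j)=\nu(x)(1-B(x,X_j))$, so
\[
d_H(\nu_i,\nu)^2\le\sum_x\nu(x)B(x,X_j)^2 .
\]
Since $g\le2\,\nu\otimes\nu$ by Lemma \ref{lem:spec}, and $r\le\lambda_j\le1$,
\[
\PP(X_j=y\mid G_{ij})=\frac{\lambda_j(y)\sum_x\lambda_i(x)g(x,y)}{\sum_{x,y'}\lambda_i(x)\lambda_j(y')g(x,y')}
\le\frac{2\nu(\lambda_i)\nu(y)}{r\,\nu(\lambda_i)}=\frac2r\,\nu(y).
\]
Using the eigenvalue bound in Lemma \ref{lem:spec}, we get
\[
\E\big[d_H(\nu_i,\nu)^2\mid G_{ij}\big]\le\frac2r\operatorname{tr}(B^2)\le\frac{800c}{r\kappa^2}.
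\]
The same bound holds for $\nu_j$. By the triangle inequality and \eqref{eq:tilt},
\[
\E\,d_H(T_j\nu_i,T_j\nu_j)^2\le\frac{3200c}{(r\kappa)^2}.
\]
Proposition \ref{prop:sweep}(2) gives $\Delta_k^2\le32000\,ck^2/(r\kappa)^2$, and $32000<180^2$.
\end{proof}

For exchangeable sequences $r=1$ and $\kappa=n-k$, so Theorem \ref{thm:finite} recovers the order $\sqrt c\,k/n$ given by \cite{Stam78}. The order $k/n$ is already optimal for two letters \cite{DF80}.

The second application removes the assumption $r>0$ from \eqref{eq:main}, on a general space $\X$.

\begin{theorem}\label{thm:moment}
Let $(X_1,\ldots,X_n)$ be $\lambda$-exchangeable, with $\sup\lambda_i=1$ for $i\le k$. Then
\[
\Delta_k\le\frac{40\,k(k-1)\,b}{\kappa},\qquad\text{where}\quad b:=\max_{i<j\le k}\E\frac1{\lambda_i(X_i)\lambda_j(X_j)}.
\]
\end{theorem}

\begin{proof}
The construction of $(G_i,\mu_i)$ in Section \ref{sc3} does not use $r>0$. By Proposition \ref{prop:sweep}(1) and the triangle inequality,
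\[
\Delta_k\le k(k-1)\max_{i<j\le k}\E D_{ij},\qquad D_{ij}:=|T_j\mu_i-T_j\mu_j|_{TV}.
\]
Fix $i<j$, condition on $G_{ij}$, and take $\pi$ and $\nu$ as in the previous proof. The conditional law has density $b_{ij}\lambda_i(x_i)\lambda_j(x_j)$ with respect to $\pi$, where
\[
b_{ij}=\E\big[(\lambda_i(X_i)\lambda_j(X_j))^{-1}\mid G_{ij}\big].
\]
Since $\lambda_i\le1$ and $\E b_{ij}\le b$, it suffices to prove
\begin{equation}\label{eq:goal}
\E_\pi[\lambda_j(X_j)D_{ij}]\le40/\kappa .
\end{equation}

Let $\alpha:=\nu(\lambda_j)$. If $\alpha\le40/\kappa$, then \eqref{eq:goal} holds because $D_{ij}\le1$. Otherwise $\kappa>40$, and the density $\lambda_j(x_j)/\alpha$ is at most $\kappa/40\le(\kappa/10)^2$. By \eqref{eq:J} and Lemma \ref{lem:meet},
\begin{equation}\label{eq:weighted}
\E_\pi\big[\lambda_j(X_j)|\mu_i-\mu_j|_{TV}\big]\le10\alpha/\kappa .
\end{equation}

The variable $M:=\mu_j(\lambda_j)=\E_\pi[\lambda_j(X_j)\mid G_j]$ has mean $\alpha$. By \eqref{eq:cov}, \eqref{eq:neg} and \eqref{eq:weighted}, its variance is at most $10\alpha/\kappa$. Chebyshev's inequality bounds the probability of $\{M<\alpha/2\}$ by $40/(\alpha\kappa)$. Use $D_{ij}\le1$ on this event, and \eqref{eq:tilt} on its complement. This gives
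\[
\E_\pi[\lambda_j(X_j)D_{ij}]\le\E_\pi\big[M\,1\{M<\alpha/2\}\big]+\frac2\alpha\cdot\frac{10\alpha}\kappa\le\frac{20}\kappa+\frac{20}\kappa,
\]
which is \eqref{eq:goal}.
\end{proof}

If all weights are bounded, then $b\le\overline P_n(\X^n)<\infty$. For the marginals of one infinite sequence, $b$ does not depend on $n$. Theorem \ref{thm:moment} therefore gives the rate $1/\kappa$ even when every $r_i$ is zero, a case excluded by all the bounds in \cite{Tang}.

\end{document}
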